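# On Maximally Permissive Scalable Supervisory Control of Multi-Agent Discrete-Event Systems with Buffer Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider groups of independent, identical finite-state agents that are coupled through buffers. A supervisor must prevent overflow and underflow, and must keep the initial state reachable. For arbitrary agent templates, with arbitrary uncontrollable events, we prove that one finite *threshold rule* reproduces the maximally permissive nonblocking supervisor exactly, for all agent numbers, buffer capacities and initial contents for which a supervisor exists. The rule compares the numbers of agents in the local states, and the uncommitted buffer contents and slots, with constants computed from the templates alone. These constants are at most doubly exponential in the size of the templates, and doubly exponential constants are sometimes necessary. The rule reads counters and need not be finite-state. For fixed buffers, we show that it is decidable whether one finite-state supervisor, or one finite-state local controller per group, achieves the same behavior for all agent numbers, also under partial observation. The proofs rest on a diameter bound for the finite end components of vector addition systems with nondeterministic outcomes.

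## I. INTRODUCTION

A production or logistics system is often made of a few kinds of machines or vehicles, each present in many copies, which exchange parts through buffers and compete for resources. The kinds of agents rarely change. Their numbers change often, and so do the buffer sizes. Supervisory control of discrete-event systems (DES) [2] provides an optimal (maximally permissive) nonblocking supervisor for each choice of these parameters, but each choice calls for a new synthesis.

Liu, Cai and Li [1] asked for a *scalable* supervisor, which is computed once from the agent templates and serves any number of agents. Their design synthesizes a supervisor for a few agents per group and then forgets the identities of the agents. It requires a sufficient condition, which excludes agents that start with an uncontrollable event. It also limits how many agents work in parallel, and so is not optimal in general. They left open when a scalable supervisor can match the monolithic one, what can be done when their condition fails, and how to treat partial observation.

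In this paper we address these questions for *buffer specifications*, with the initial state as the only marker state. The small factory, transfer line and mutual exclusion problems of [1] are of this kind. Preventing overflow and underflow is the easy part. The difficulty is blocking: whether an event may be permitted depends on whether the whole system can afterwards be brought back, in spite of uncontrollable events, and the way back may involve many agents.

We make three contributions. First, we construct a finite, monotone threshold rule that generates exactly the optimal nonblocking behavior, simultaneously for all agent numbers, capacities and initial contents that admit a supervisor (Theorem 1). A second finite rule tells which parameters do. No condition is placed on the transition structure of the templates or on which events are controllable. Second, we show that the worst-case size of the thresholds is doubly exponential (Theorems 1 and 2). Third, for fixed buffers, we decide whether the optimal behavior can be achieved for all agent numbers by a finite-state scalable supervisor, or by finite-state scalable local controllers, under any given observation of the relabeled events (Theorem 3).

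Supervisors that do not depend on agent numbers were also obtained in [3]–[5], under structural conditions on the templates and the specification. Sufficient conditions for a scalable supervisor to be maximally permissive under partial observation are given in [6], and the complexity of checking one of them is determined in [7]. For our class of specifications, the threshold rule needs no such condition, and the test for a finite-state implementation is necessary and sufficient.

In Petri net control, linear constraints are commonly enforced by tightening them to account for uncontrollable transitions [8], [9]. Our first step is an instance of that idea. Iordache and Antsaklis [10] design liveness enforcing supervisors that are independent of the initial marking. Their procedure need not terminate, and its optimality results concern fully controllable nets. Sreenivas [11] proved that the markings from which liveness can be enforced in a partially controlled free-choice net form an upward closed set. Abdulla et al. [12] decide almost-sure reachability of a control state in vector addition systems where only the controller changes the counters. Neither of these two objectives requires a return to one exact marking, as nonblocking does here.

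The closest result to ours is due to Leroux [13, Theorem 11.1]. He showed that the configurations at which an action of a vector addition system can be undone form an upward closed set whose minimal elements are doubly exponentially bounded. This is essentially our threshold theorem when every event is controllable. With uncontrollable events a return path is no longer enough. One needs a finite set of configurations that contains every uncontrollable deviation and a way back from each. Bounding such sets is the main technical work of this paper. The bound applies to all Petri nets whose uncontrollable transitions consume a single token (Corollary 1).

Section II formulates the problem and Section III constructs the threshold rule. Section IV proves the upper and lower bounds on the thresholds. Section V treats finite-state and distributed implementations, Section VI gives three examples, and Section VII concludes.

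## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

We use the notation of [2]. A generator $\mathbf G$ over $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_u$ has closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. A language $F\subseteq L_m(\mathbf G)$ is *controllable* if $\overline F\Sigma_u\cap L(\mathbf G)\subseteq\overline F$. The supremal controllable sublanguage of $E\subseteq L_m(\mathbf G)$ is $\sup\mathcal C(E)$.

Vectors are compared componentwise, and norms and diameters refer to the maximum norm. We write $e_p$ for a unit vector, and $m\wedge K$ for the vector with entries $\min(m(j),K)$.

A *Petri net* with $d$ places is a finite set of transitions $t$, each controllable or uncontrollable, with vectors $\mathrm{pre}(t),\mathrm{post}(t)\in\mathbb N^d$. Transition $t$ is enabled at a marking $m\ge\mathrm{pre}(t)$, and firing it adds $\Delta(t):=\mathrm{post}(t)-\mathrm{pre}(t)$. Let $U(V)$ be the set of markings reachable from $V$ by zero or more uncontrollable firings. The net is *unit-input* if $\mathrm{pre}(u)$ is a unit vector for every uncontrollable $u$. Since an uncontrollable firing then needs only one token,

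$$U(m+m')=U(m)+U(m').\tag{1}$$

A set $V\subseteq\mathbb N^d$ is *$m_0$-admissible* if $U(V)=V$ and every marking of $V$ can reach $m_0$ by firings inside $V$. Let $W(m_0)$ be the union of all such sets, which is again $m_0$-admissible. We call $m_0$ *solvable* if $m_0\in W(m_0)$. In that case $C(m_0)$ denotes the set of markings reachable from $m_0$ inside $W(m_0)$. It is $m_0$-admissible and strongly connected. It is the state set of the net under the maximally permissive supervisor that keeps $m_0$ reachable.

### B. Problem Formulation

Let $\mathbf H_1,\dots,\mathbf H_l$ ($l\ge1$) be deterministic generators, called *templates*, with pairwise disjoint state sets and event sets. Their unions are $Q$ and $T=T_c\,\dot\cup\,T_u$, and the initial state of $\mathbf H_i$ is $q_i^0$. A template transition is written $t=(p,\tau,q)$. We assume the following.

**(A1)** Group $i$ consists of $n_i\ge1$ agents. Agent $\mathbf G_{ij}$ is a copy of $\mathbf H_i$ with its own events $(\tau,j)$, and $(\tau,j)$ is controllable iff $\tau\in T_c$. The plant $\mathbf G_n$ is the synchronous product of all agents, and $R(\tau,j):=\tau$ is the relabeling map.

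**(A2)** The only marker state of $\mathbf H_i$ is $q_i^0$.

**(A3)** There are $r$ buffers, with capacities $\kappa\in\mathbb N^r$ and initial contents $0\le b^0\le\kappa$. Each template transition $t$ adds a fixed vector $v(t)\in\mathbb Z^r$ to the contents $b$. With $\theta:=(n,\kappa,b^0)$, the specification $E_\theta$ consists of the strings of $L_m(\mathbf G_n)$ along which $0\le b\le\kappa$ always holds and at whose end $b=b^0$.

A transition may act on several buffers and move several items. Shared resources, and upper bounds on weighted numbers of agents in given local states, are special cases of (A3).

The monolithic supervisor $\mathbf{SUP}_\theta$ is a nonblocking generator with $L_m(\mathbf{SUP}_\theta)=\sup\mathcal C(E_\theta)$. We call $\theta$ *solvable* if this language is nonempty. We study the Optimal Scalable Supervisory Control Problem (OSSCP):

*Design one control rule such that*

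*(i) its description and its computation are independent of $\theta$;*

*(ii) for every solvable $\theta$, the closed behavior of $\mathbf G_n$ under the rule is $L(\mathbf{SUP}_\theta)$.*

The rule may read the buffer contents and the number of agents in each local state, which the monolithic supervisor also knows. Its decision on an event may depend on the local state of the agent concerned. Section V restricts this information.

## III. OPTIMAL SCALABLE SUPERVISORY CONTROL

The rule is designed in four steps. Steps (P1) and (P2) deal with overflow and underflow, and steps (P3) and (P4) with blocking.

**(P1)** *Compute reserves.* Put $y:=(b,\kappa-b)$ and $w(t):=(v(t),-v(t))$. The buffer constraints read $y\ge0$, and $t$ adds $w(t)$ to $y$. For $p\in Q$ and $1\le k\le2r$, let

$$\rho_k(p):=\sup\ \big(-w_k(u_1)-\dots-w_k(u_s)\big)$$

over all paths $u_1\cdots u_s$ ($s\ge0$) of uncontrollable template transitions from $p$. This is a longest path computation, and $\rho_k(p)\ge0$. For uncontrollable $t=(p,\tau,q)$ we have

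$$\rho(p)\ge\rho(q)-w(t).\tag{2}$$

Discard each state with an infinite reserve, together with its incident transitions. By (2), no uncontrollable transition leads from a retained state to a discarded one. If some $q_i^0$ is discarded, then one agent can uncontrollably violate any buffer bound and no $\theta$ is solvable. In that case set all the sets $B_0,B_t$ below to be empty and stop.

**(P2)** *Build a net.* Let $c(p)$ be the number of agents in state $p$. Define the *slack* and the *marking* by

$$f:=y-\sum_p c(p)\rho(p),\qquad m:=(c,f).$$

The marking has $d\le|Q|+2r$ entries. Write $m(s)$ for its value after a string $s$, and $m_\theta:=m(\varepsilon)$. A retained transition $t=(p,\tau,q)$ changes the slack by $\varphi=w(t)+\rho(p)-\rho(q)$. With $\varphi^+,\varphi^-\ge0$ the positive and negative parts of $\varphi$, set

$$\mathrm{pre}(t):=(e_p,\varphi^-),\qquad\mathrm{post}(t):=(e_q,\varphi^+).$$

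This net does not depend on $\theta$, and it is unit-input by (2). Every firing preserves $\sum_kf(k)+\sum_pc(p)\big(1+\sum_k\rho_k(p)\big)$, so only finitely many markings are reachable from any marking.

**(P3)** *Define recurrence.* A *move* is a pair $(x,X)$, with a source $x\in\mathbb Z^d$ and a finite nonempty set of outcomes $X\subseteq\mathbb Z^d$. Its *vertices* are the source and the outcomes, and its *edges* are $x\to x'$ for $x'\in X$. A finite set of moves is a *recurrent family* if, in the graph formed by all their edges, every edge lies on a directed cycle.

The *action* $\alpha_t$ of a transition $t$ is the move with source $\mathrm{pre}(t)$ and outcomes $\mathrm{pre}(t)+\Delta(t')$, where

$$t'=t,\quad\text{or}\quad t'\text{ is uncontrollable and }\mathrm{pre}(t')\le\mathrm{pre}(t).$$

Thus an attempt to fire $t$ can be preempted only by the uncontrollable transitions that compete for its tokens. The *instances* of $\alpha_t$ are its translates $\alpha_t+z$ with $z\in\mathbb N^d$. The instance with source $m$ is written $\langle t,m\rangle$. It is *recurrent* if it belongs to a recurrent family of instances.

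**(P4)** *Compute thresholds.* Let $N$ be the largest of $2$, $d$, the total number of outcomes of the actions, and all entries of the actions and of the retained reserves. Put

$$D:=N^{2^{(d+1)(4d+11)}},\qquad K:=2D.\tag{3}$$

Let $B_t$ consist of the minimal $m\in\{0,\dots,K\}^d$ such that $m\ge\mathrm{pre}(t)$ and $\langle t,m\rangle$ is recurrent. For discarded $t$, let $B_t:=\emptyset$. A *rest marking* is a marking $(\sum_in_ie_{q_i^0},f)$ with all $n_i\ge1$ and $f\ge0$. Let $B_0$ consist of the minimal solvable rest markings in $\{0,\dots,dK\}^d$.

The *threshold rule* is the following:

$$\text{an agent may execute }t\text{ at marking }m\iff m\ge g\text{ for some }g\in B_t.\tag{4}$$

Note that $N$ is polynomial in the size of the templates, the number of buffers and $\max_t\|v(t)\|$. We can now state the main theorem.

**Theorem 1.** *Suppose that (A1)–(A3) hold. The sets $B_0$ and $B_t$ are computable from the templates and $v$ in time $N^{2^{O(d^2)}}$, and for every $\theta$:*

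*(i) $\theta$ is solvable iff $m_\theta\ge g$ for some $g\in B_0$;*

*(ii) if $s\in L(\mathbf{SUP}_\theta)$, $s\sigma\in L(\mathbf G_n)$, and $\sigma$ executes the template transition $t$, then $s\sigma\in L(\mathbf{SUP}_\theta)$ iff $m(s)\ge g$ for some $g\in B_t$.*

*Hence rule (4) solves OSSCP.*

In particular, however large the plant and its buffers are, every decision of the monolithic supervisor depends only on $m\wedge K$, and depends on it monotonically.

The theorem follows from three propositions. The first removes the initial marking from the control decision.

**Proposition 1.** *In a unit-input net, let $m_0$ be a solvable marking from which finitely many markings are reachable. Let $t$ be enabled at $m\in C(m_0)$. Then $m+\Delta(t)\in W(m_0)$ iff $\langle t,m\rangle$ is recurrent.*

The second shows that recurrence is a local property. It is proved in Section IV.

**Proposition 2.** *Every recurrent instance belongs to a recurrent family of instances whose vertex set has diameter at most $D$. Consequently, for $m\ge\mathrm{pre}(t)$, the instance $\langle t,m\rangle$ is recurrent iff $\langle t,m\wedge K\rangle$ is.*

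The third concerns solvability.

**Proposition 3.** *Let $m_0$ be a rest marking of the net in (P2).*

*(i) If $m_0$ is solvable and $z$ is the unit vector of an initial state or of a slack place, then $m_0+z$ is solvable and $C(m_0)+z\subseteq C(m_0+z)$.*

*(ii) The marking $m_0$ is solvable iff $m_0\wedge dK$ is.*

We shall use some elementary facts without comment. Finite unions and translates of recurrent families are recurrent. Each connected component of a recurrent family is a strongly connected recurrent family; these are the finite *end components* of the theory of Markov decision processes [14]. Every edge of an instance is a firing of the net.

We need two lemmas. The first is routine and is proved in the Appendix.

**Lemma 1.** *A string of $L(\mathbf G_n)$ belongs to $L(\mathbf{SUP}_\theta)$ iff it uses only retained transitions and the markings of all its prefixes lie in $W(m_\theta)$. Here $W(m_\theta):=\emptyset$ if $m_\theta\not\ge0$.*

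An action ignores the uncontrollable events of all agents but one. The next lemma shows that this is harmless, because those events can be accounted for later.

**Lemma 2.** *In a unit-input net, let $V$ be the vertex set of a connected recurrent family of instances, and let $m\in V$. From every marking of $U(V)$, some marking of $U(m)$ is reachable inside $U(V)$.*

*Proof.* Let $x'$ be obtained from $x\in V$ by uncontrollable firings $u_1\cdots u_k$. We use induction on $k$ and, for fixed $k$, on the length of a shortest path from $x$ to $m$ in the family. If $x=m$, then $x'\in U(m)$. Otherwise let $x\to x+\Delta(t')$ be the first edge of a shortest path. It is an edge of some instance $\langle t,x\rangle$ of the family. Let $I$ be the support of $\mathrm{pre}(t)$.

*Case 1: some $u_i$ takes its token from a place in $I$.* Choose the first such $u_i$. Then $\mathrm{pre}(u_i)\le\mathrm{pre}(t)$, so $x+\Delta(u_i)$ is an outcome of $\langle t,x\rangle$ and lies in $V$. The earlier firings take their tokens from places outside $I$, so $u_i$ can be moved to the front. Thus $x'$ is obtained from a vertex of $V$ by $k-1$ uncontrollable firings, and the induction hypothesis applies.

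*Case 2: no $u_i$ takes a token from $I$.* Then $t'$ is still enabled at $x'$. Since $t'$ takes tokens only from $I$, the sequence $u_1\cdots u_k$ can be fired from $x+\Delta(t')$, and it leads to $x'+\Delta(t')$. So firing $t'$ at $x'$ stays inside $U(V)$. The new marking is obtained by $k$ uncontrollable firings from a vertex closer to $m$, and the induction hypothesis applies to it. $\square$

*Proof of Proposition 1.* Consider all instances $\langle t',x\rangle$ with $x$ and $x+\Delta(t')$ in $C(m_0)$. There are finitely many. All their outcomes lie in $C(m_0)$, because this set is closed under uncontrollable firings. Their edges include every firing inside the strongly connected set $C(m_0)$, so they form a recurrent family. If $m+\Delta(t)\in W(m_0)$, then $m+\Delta(t)\in C(m_0)$ and this family contains $\langle t,m\rangle$.

Conversely, let $V$ be the vertex set of a connected recurrent family containing $\langle t,m\rangle$. Since $U(m)\subseteq W(m_0)$, Lemma 2 shows that $W(m_0)\cup U(V)$ is $m_0$-admissible. Hence $m+\Delta(t)\in V\subseteq W(m_0)$. $\square$

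*Proof of Proposition 3.* (i) The set $V:=C(m_0)+U(z)$ satisfies $U(V)=V$ by (1). Let $m\in C(m_0)$ and $z'\in U(z)$. From $m+z'$ we reach $m_0+z'$ inside $C(m_0)+z'$. If $z$ belongs to a slack place, then $z'=z$. Otherwise $m_0\ge z$, and $m_0-z+z'\in U(m_0)\subseteq C(m_0)$. Then $m_0+z'$ lies in $C(m_0)+z$, inside which we reach $m_0+z$. So $V$ is $(m_0+z)$-admissible. All of $C(m_0)+z$ is reachable from $m_0+z$ inside $V$, which gives the inclusion.

(ii) We first show that $m_0$ is solvable iff

$$\langle u,m\rangle\text{ is recurrent for all }m\in U(m_0)\text{ and all uncontrollable }u\text{ enabled at }m.\tag{5}$$

Necessity follows from Proposition 1. For sufficiency, if no uncontrollable transition is enabled at $m_0$, then $\{m_0\}$ is admissible. Otherwise choose a connected recurrent family for each of the finitely many instances in (5). Their union is connected, and its vertex set $V$ contains $U(m_0)$. By Lemma 2 and the strong connectivity of $V$, the set $U(V)$ is $m_0$-admissible.

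Now put $m_0':=m_0\wedge dK$. If $m_0'$ is solvable, then so is $m_0$ by (i). Suppose that $m_0$ is solvable, and let $m'\in U(m_0')$. By (1), $m'$ is the sum of the initial slack and one nonnegative vector from $U(e_{q_i^0})$ for each agent of each group $i$. Call a coordinate *small* if its value in $m'$ is less than $K$. Fewer than $dK$ agents contribute to small coordinates. So each group that was cut down to $dK$ agents has an agent that contributes to none.

Restore the missing agents of each such group, letting them copy this agent. Restore also the slack that was cut, which affects no small coordinate. This gives $m\in U(m_0)$ with $m\ge m'$ and $m\wedge K=m'\wedge K$. By Proposition 2, condition (5) for $m_0$ implies (5) for $m_0'$. $\square$

*Proof of Theorem 1.* By Lemma 1, $\theta$ is solvable iff $m_\theta$ is a solvable rest marking. So (i) follows from Proposition 3.

By translation, the set of $m\ge\mathrm{pre}(t)$ with $\langle t,m\rangle$ recurrent is upward closed. By Proposition 2, its set of minimal elements is $B_t$. In (ii) we have $m(s)\in C(m_\theta)$ by Lemma 1. If $t$ is discarded, or is not enabled in the net at $m(s)$, then both sides of (ii) are false. Otherwise (ii) follows from Lemma 1 and Proposition 1.

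To test whether $\langle t,m\rangle$ is recurrent, start from all instances whose source is within distance $D$ of $m$. Repeatedly delete any instance that has an edge on no cycle. What remains is the largest recurrent family among these instances, so the test is correct by Proposition 2. Solvability of a rest marking is tested by the usual fixpoint computation on its reachable markings, whose entries are bounded by the invariant in (P2). The total time is $K^{O(d)}$. $\square$

Propositions 1 and 2 do not use the particular form of the net in (P2). The same proof therefore gives the following.

**Corollary 1.** *For every unit-input Petri net, one can compute finite sets $B_t$, with entries bounded as in (3), that have the following property. For every solvable initial marking $m_0$ with a finite reachability set, the maximally permissive supervisor that keeps $m_0$ reachable permits $t$ at $m\in C(m_0)$ iff $m\ge g$ for some $g\in B_t$.*

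This covers, for instance, agents that share controllable events, and resource allocation systems whose uncontrollable steps acquire no resources.

Proposition 3(i) also allows the plant to grow while it is running.

**Corollary 2.** *Suppose that (A1)–(A3) hold and $\theta$ is solvable. At any time during operation under rule (4), let a buffer slot be added, or let an agent with $\rho(q_i^0)=0$ be added in state $q_i^0$. The resulting marking belongs to the optimal closed loop of the enlarged plant, so rule (4) remains safe, nonblocking and maximally permissive from then on.*

*Remark 1.* Assumption (A2) cannot simply be dropped. Take one agent and one initially empty buffer, with all events controllable. In its initial state the agent can add or remove one item. A transition $t$ leads irreversibly to its marker state, where it can only remove two items at a time. Then $t$ must be permitted exactly when the buffer content is even, and no threshold rule does this for all capacities.

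## IV. SIZE OF THE THRESHOLDS

### A. Upper Bound

We prove Proposition 2 by induction on the number of coordinates that must stay nonnegative, in the manner of Rackoff [15]. For $J\subseteq\{1,\dots,d\}$, let $\mathbb Z^J$ be the set of integer vectors supported on $J$, and let

$$S_J:=\{x\in\mathbb Z^d\mid x(j)\ge0\text{ for all }j\notin J\},\qquad h(x):=\sum_{j\notin J}x(j).$$

We call $h(x)$ the *height* of $x$. A *$J$-instance* is a move $\alpha_t+z$ with $z\in S_J$. It is *$J$-recurrent* if it belongs to a recurrent family of $J$-instances.

The induction step first bounds the height of a family and then bounds its extent in the directions of $\mathbb Z^J$. It uses two lemmas, whose proofs are in the Appendix.

**Lemma 3.** *Let $\mathcal B$ be a set of moves with at most $M$ outcomes in total, whose vertices have norm at most $M$. If $\beta\in\mathcal B$ belongs to a recurrent family of $\mathbb Z^J$-translates of members of $\mathcal B$, then it belongs to such a family of diameter at most $2(40M^2)^{2(d+3)^3}$.*

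For $\mathcal P\subseteq S_J\times S_J$, a *step* joins $x+z$ and $x'+z$, in either direction, where $(x,x')\in\mathcal P$ and $z\in S_J$. A *chain* is a finite sequence of consecutive steps.

**Lemma 4.** *Suppose that all vectors in $\mathcal P$ have norm at most $A$, where $A\ge2$. If $x$ and $x'$ are joined by a chain, then they are joined by a chain whose points have height at most $\max(h(x),h(x'))+2(dA)^{2^{2d+1}}$.*

*Proof of Proposition 2.* Let $D_{-1}:=N$ and $D_k:=D_{k-1}^{\,2^{4d+11}}$, so that $D_d=D$. We prove by induction on $k=d-|J|$ that every $J$-recurrent instance $\mu$ belongs to a recurrent family of $J$-instances of diameter at most $D_k$.

Write $\lambda:=D_{k-1}\ge N$. Call a $J$-instance *good* if it belongs to a recurrent family of $J$-instances of diameter at most $\lambda$. Call it *high* if its source $x$ has $x(j)>\lambda+N$ for some $j\notin J$. For $k=0$ there are no high instances, and the argument below uses no induction hypothesis. Since actions have entries at most $N$,

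$$\text{if the source of }\alpha_t+z\text{ has }j\text{th entry at least }N,\text{ then }z(j)\ge0.\tag{6}$$

*Step 1: high $J$-recurrent instances are good.* Suppose that the source has $x(j)>\lambda+N$, with $j\notin J$. The instance is also $(J\cup\{j\})$-recurrent. By induction it belongs to a recurrent family of $(J\cup\{j\})$-instances of diameter at most $\lambda$. All vertices of this family have $j$th entry greater than $N$, so by (6) its members are $J$-instances. We may therefore assume that $\mu$ is not high.

*Step 2: good instances are generated by small ones.* A translate of a good instance by a vector of $S_J$ is good. Conversely, take a good instance $\alpha_t+z$. Translate it so that $z$ vanishes on $J$, and so that every source entry outside $J$ that exceeds $\lambda+N$ is lowered to $\lambda+N$. Its witnessing family, translated likewise, still consists of $J$-instances by (6). So the result is good, its vertices have norm at most $\lambda+2N\le3\lambda$, and the original instance is an $S_J$-translate of it.

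Let $\mathcal P$ be the set of edges of those good instances whose vertices have norm at most $3\lambda$. Then the steps of $\mathcal P$ are exactly the edges of good instances, taken in either direction.

*Step 3: bounding the height.* Let $\mathcal F$ be a recurrent family of $J$-instances containing $\mu$, and let $\mathcal F_0$ consist of its members that are not high. The vertices of $\mathcal F_0$ have height at most $3d\lambda$. For each edge of $\mathcal F_0$, choose a cycle of $\mathcal F$ through it.

Consider a maximal segment of such a cycle that uses no edge of $\mathcal F_0$. Its end points are vertices of $\mathcal F_0$. Its edges belong to high members of $\mathcal F$, so it is a chain by Steps 1 and 2. By Lemma 4, its end points are joined by a chain of height at most $3d\lambda+\Gamma$, where $\Gamma:=2(3d\lambda)^{2^{2d+1}}$. For each step of the new chain, choose a recurrent family of $J$-instances of diameter at most $\lambda$ that has this step as an edge. Inside that family, each end of the step is reachable from the other.

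Let $\mathcal F'$ be the union of $\mathcal F_0$ and the finitely many chosen families. Every edge of $\mathcal F_0$ lies on a cycle of $\mathcal F'$, and so does every edge of a chosen family. Thus $\mathcal F'$ is a recurrent family containing $\mu$. Its vertices have height at most $\eta:=4d\lambda+\Gamma$.

*Step 4: bounding the diameter.* Let $\mathcal B$ consist of all $\alpha_t+z$ with $z=0$ on $J$ and $0\le z(j)\le\eta$ for $j\notin J$. Each member of $\mathcal F'$ is a $\mathbb Z^J$-translate of a member of $\mathcal B$, and all such translates are $J$-instances. After a translation we may assume that $\mu\in\mathcal B$. Lemma 3 applies with $M:=N(\eta+1)^d$.

Since $\lambda\ge\max(2,d,N)$, we have successively

$$\Gamma\le\lambda^{1+2^{2d+3}},\qquad\eta+1\le\lambda^{2+2^{2d+3}},\qquad M\le\lambda^{2^{3d+3}},\qquad80M^2\le\lambda^{2^{3d+5}}.$$

Also $2(d+3)^3\le2^{d+6}$ for $d\ge1$. The diameter given by Lemma 3 is therefore at most $\lambda^{2^{4d+11}}=D_k$. This completes the induction, and the case $J=\emptyset$ is the first assertion.

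For the second assertion, take a recurrent family of diameter at most $D$ containing $\langle t,m\rangle$, and translate it by $(m\wedge K)-m$. In each coordinate that is lowered, all vertices remain at least $K-D\ge N$. By (6) the translated moves are instances, so $\langle t,m\wedge K\rangle$ is recurrent. The converse follows by translating upward. $\square$

### B. Lower Bound

Doubly exponential thresholds cannot be avoided, even without uncontrollable events.

**Theorem 2.** *For every $k\ge1$ there is a system satisfying (A1)–(A3), with one template of size $O(k)$, $O(k)$ buffers and $\|v(t)\|=O(1)$, that has the following property. If the decisions of $\mathbf{SUP}_\theta$, over all $\theta$, are determined by $t$ and $m\wedge K'$, then $K'\ge2^{2^k}$.*

*Proof.* Put $a:=2^{2^k}$. Mayr and Meyer [16] construct a commutative semigroup presentation with $O(k)$ generators and $O(k)$ relations of bounded length. It has generators $S,F,C,Z$ such that $SC\equiv FCZ^a$, and these are the only two words in their class that contain $S$ or $F$. The symbol $\equiv$ will always refer to this presentation.

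Take one buffer per generator, so that buffer contents are commutative words. Consider the relations $(x,x')$ of the presentation and the additional pair $(S,SZ)$. For each of them, give the template a new state. Two transitions enter this state from $q^0$, removing $x$ and $x'$ respectively. Two transitions return to $q^0$, adding $x$ and $x'$ respectively. Finally add a selfloop $t^*$ at $q^0$ that replaces $S$ by $F$. All transitions carry distinct controllable events, so all reserves vanish and every $\theta$ is solvable.

Use one agent, initial contents $SCZ^i$, and capacities that are at least $2a$ and large enough for the derivation below. Then $t^*$ is permitted initially iff $SCZ^i$ can be restored from $FCZ^i$. For $i=a$ it can: derive $SC$, and then apply the additional pair $a$ times.

Suppose that it can for $i=a-1$. Let $x$ be the contents at the first later moment at which the agent is in $q^0$ and $S$ is present. Until then, neither $t^*$ nor the additional pair can be used, so $x\equiv FCZ^{a-1}$. Thus $xZ\equiv SC$. But $xZ$ contains both $S$ and $Z$, which is a contradiction.

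The initial markings for $i=a-1$ and $i=a$ therefore call for different decisions, although they agree after truncation at any $K'<a$. $\square$

## V. FINITE-STATE AND DISTRIBUTED CONTROL

The scalable supervisors and local controllers of [1] are finite automata that read relabeled events. Such an automaton cannot always keep track of $m\wedge K$, as Section VI.C shows. With Theorem 1, we can decide when finite automata suffice.

Fix $\kappa$, $b^0$ and minimum agent numbers $n^0$. We consider two architectures.

In the *centralized* architecture, a set $T_o\subseteq T$ of observable labels is given. The *view* of a string $s$ is $R(s)$ with the labels outside $T_o$ erased.

In the *distributed* architecture, a set $T_{o,i}\subseteq T$ is given for each group. The view of agent $\mathbf G_{ij}$ contains the labels of its own events, tagged as its own, and those labels of the other agents' events that lie in $T_{o,i}$. Each agent decides only on its own events.

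In both cases, a *finite-state scalable controller* is a family of regular languages $F_\tau$, $\tau\in T_c$. It enables $(\tau,j)$ after $s$ iff the relevant view of $s$ lies in $F_\tau$. We call it *optimal* if the closed behavior that it generates in $\mathbf G_n$ is $L(\mathbf{SUP}_{(n,\kappa,b^0)})$ for all $n\ge n^0$. In the centralized case with $T_o=T$, this asks for a scalable supervisor of the form used in [1] that matches the monolithic one.

**Theorem 3.** *Suppose that (A1)–(A3) hold, and let $\kappa$, $b^0$, $n^0$ and the observable labels be given. In each architecture it is decidable whether an optimal finite-state scalable controller exists, and one can be computed when it does.*

*Proof.* Let $\theta^0:=(n^0,\kappa,b^0)$. If $\theta^0$ is not solvable, the answer is no, since a closed loop always contains $\varepsilon$. If some $\rho(q_i^0)\ne0$, then $m_\theta\not\ge0$ for large $n_i$, and the answer is again no. Otherwise

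$$m_\theta=m_{\theta^0}+\sum_i(n_i-n_i^0)e_{q_i^0},$$

and all $n\ge n^0$ give solvable $\theta$ by Proposition 3(i).

For $\tau\in T_c$, consider all $n\ge n^0$, $s\in L(\mathbf{SUP}_\theta)$ and $\sigma=(\tau,j)$ with $s\sigma\in L(\mathbf G_n)$. Put the relevant view of $s$ into $L_\tau^+$ if $s\sigma\in L(\mathbf{SUP}_\theta)$, and into $L_\tau^-$ otherwise. By induction on the length of strings, a controller is optimal iff

$$L_\tau^+\subseteq F_\tau\quad\text{and}\quad L_\tau^-\cap F_\tau=\emptyset\qquad\text{for all }\tau\in T_c.\tag{7}$$

Both languages are reachability languages of computable vector addition systems with states (VASS), with silent moves allowed. The VASS starts with counters $m_{\theta^0}$ and silently adds any number of tokens to the places $q_i^0$. It simulates a transition $t$ by subtracting some $g\in B_t$, adding $g+\Delta(t)$, and emitting the view of the event. By Theorem 1(ii), these runs are exactly the runs of the monolithic supervisors, up to the names of the agents.

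At the end, the VASS guesses a transition $t=(p,\tau,q)$ and checks that $m(p)\ge1$. It also checks that $m$ dominates some member of $B_t$ (for $L_\tau^+$), or none (for $L_\tau^-$). These conditions depend only on $m\wedge K$. To check them, it guesses and subtracts $m\wedge K$, freely decrements the counters that were guessed to be $K$, and accepts when all counters are zero.

In the distributed case, by symmetry it suffices to consider agent $\mathbf G_{i1}$ of the group that owns $\tau$. The VASS keeps the local state of this agent in its control state and tags its events. A transition of another agent from that same state $p$ requires in addition $m(p)\ge2$. The final guess must be a transition of the tracked agent.

Keskin and Meyer [17, Theorem 3.1] proved that, given two VASS reachability languages, it is decidable whether some regular language contains the first and is disjoint from the second, and that such a language can then be computed. Applying this to (7), for each $\tau$, proves the theorem. $\square$

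## VI. ILLUSTRATING EXAMPLES

The constant in (3) is a worst-case bound. In the following examples the thresholds that matter are small, and the rule can be checked by hand. Buffers start empty and have positive capacities.

### A. Small Factory

An input machine starts by the controllable event $11$ and deposits a workpiece by the uncontrollable event $12$. An output machine takes a workpiece by the controllable event $21$ and finishes by the uncontrollable event $22$. Let $c_i$ be the number of working machines in group $i$. Each working input machine reserves one slot, and no blocking arises. The rule permits $11$ iff $\kappa-b-c_1\ge1$, and $21$ iff $b\ge1$.

Under this rule, all $n_2$ output machines may be working at once, whatever the capacity. A supervisor that caps the number of agents working in parallel is therefore not optimal once $n_2$ exceeds the cap.

### B. Transfer Line

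Machines of group 1 feed buffer 1, and machines of group 2 move workpieces from buffer 1 to buffer 2. Test units (group 3) take workpieces from buffer 2, and uncontrollably either release them or return them to buffer 1. Only the start events $11$, $21$, $31$ are controllable. The uncommitted slots are

$$f_1=\kappa_1-b_1-c_1-c_3,\qquad f_2=\kappa_2-b_2-c_2.$$

On closed-loop markings, the rule for an idle agent is as follows.

| Event | Permitted iff |
|---|---|
| $11$ | $(f_1,f_2)\ge(2,0)$ or $(f_1,f_2)\ge(1,1)$ |
| $21$ | $b_1\ge1$ and $f_2\ge1$ |
| $31$ | $b_2\ge1$ and $f_1\ge1$ |

To verify this, note that only $11$ decreases $f_1+f_2$. If $f_1+f_2=0$, all machines may finish and all tests may fail. Both buffers are then full, and no start is safe. If $f_1+f_2\ge1$, let all agents finish. As long as a workpiece remains, one of $21$ and $31$ is permitted, so the line can be emptied. The table is thus optimal and nonblocking for all values of the five parameters $n_1,n_2,n_3,\kappa_1,\kappa_2$.

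### C. A System That Needs a Counter

There is one buffer, of capacity 1, and one template with initial state $q_0$. All events are controllable.

| Event | Transition | Effect on the buffer |
|---|---|---|
| $\mathsf a$ | $q_0\to q_1$ | $+1$ |
| $\mathsf b$ | $q_1\to q_2$ | $-1$ |
| $\mathsf c$ | $q_2\to q_0$ | $0$ |
| $\mathsf d$ | $q_2\to q_0$ | $-1$ |
| $\mathsf e$ | $q_0\to q_0$ | $+1$ |

Let $n>k\ge i$. After a string with labels $(\mathsf{ab})^k\mathsf c^i$, the buffer is empty and $k-i$ agents are in $q_2$. If $i<k$, then $\mathsf e$ is permitted, because an agent in $q_2$ can remove the item. If $i=k$, then $\mathsf e$ leads to a deadlock. On these strings the rule is the single threshold $c(q_2)\ge1$.

No regular language contains all $(\mathsf{ab})^k\mathsf c^i$ with $i<k$ and excludes all $(\mathsf{ab})^k\mathsf c^k$. So no optimal centralized finite-state scalable controller exists, even under full observation.

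## VII. CONCLUSIONS

For multi-agent DES with buffer specifications whose only marker state is the initial state, optimality and scalability are compatible. One finite threshold rule reproduces the monolithic supervisor for all solvable agent numbers, capacities and initial contents, and the worst-case thresholds are doubly exponential. For fixed buffers, the existence of an equivalent finite-state implementation, centralized or distributed, is decidable.

The exponent $2^{O(d^2)}$ in the upper bound does not match the exponent $2^{\Omega(d)}$ in the lower bound. An algorithm whose cost depends on the actual thresholds, rather than on (3), would be needed for practical use. Arbitrary regular specifications and other marker states are not covered by our results.

## APPENDIX

*Proof of Lemma 1.* Let $s\in L(\mathbf{SUP}_\theta)$. By controllability, every uncontrollable continuation of $s$ keeps $y\ge0$. So no agent is in a discarded state. For each $k$, the agents can independently follow paths attaining their reserves $\rho_k$, and hence $f\ge0$. Thus the markings of the strings in $L(\mathbf{SUP}_\theta)$ lie in $\mathbb N^d$, and the steps between them are firings of the net. By controllability, this set of markings is closed under uncontrollable firings. Marked strings have marking $m_\theta$, so by nonblocking the set is $m_\theta$-admissible. It is therefore contained in $W(m_\theta)$.

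Conversely, let $L$ be the set of strings described in the lemma. They respect the buffer bounds, because $y\ge f\ge0$. The set $L$ is closed under uncontrollable continuations in the plant, by (2) and $U(W(m_\theta))=W(m_\theta)$. Any firing of the net can be carried out by some agent, so each string of $L$ extends within $L$ to a string with marking $m_\theta$. Such a string lies in $E_\theta$. Hence $L\cap E_\theta$ is controllable with closure $L$, and $L\subseteq L(\mathbf{SUP}_\theta)$. $\square$

*Proof of Lemma 3.* A *bounding game* is played by two players on a finite graph whose edges have weights in $\mathbb Z^k$ and in which every node has an outgoing edge. The owner of the current node chooses the next edge. Player 1 wins an infinite play if the total weights of its prefixes are bounded. We use the following result of Jurdziński, Lazić and Schmitz [18, Lemma 3.1]. If Player 1 wins on a graph with $\nu$ nodes and maximal weight norm $\omega\ge1$, then she has a strategy that keeps all these totals within norm $(4\nu\omega)^{2(k+2)^3}$.

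Our game combines two known devices: a gadget that replaces a random choice by a two-player choice [19], and an extra coordinate that forces some event to recur [20]. It has dimension $d+1$, and we call the last coordinate the *clock*.

The *type* $[x]$ of a vector is its class modulo $\mathbb Z^J$. For each type $[x]$ of a vertex of $\mathcal B$, Player 1 owns two nodes, $[x]$ and $[x]^+$. For each $\gamma=(x,X)\in\mathcal B$ and $o\in X$, Player 2 owns a node $(\gamma,o)$. The edges are the following:

- $[x]\to(\gamma,o)$, with weight $(0,-1)$;
- $(\gamma,o)\to[o]$, with weight $(o-x,0)$, if $\gamma\ne\beta$;
- $(\gamma,o)\to[o']^+$, with weight $(o'-x,0)$, for each $o'\in X$ such that $o'\ne o$ or $\gamma=\beta$;
- for each type, a loop at $[x]^+$ with weight $(0,1)$, an edge $[x]^+\to[x]$ with weight zero, and a loop at $[x]$ with weight $(0,-1)$.

There are at most $5M$ nodes, and the weights have norm at most $2M$. Play starts at $[x_\beta]$, where $x_\beta$ is the source of $\beta$. The *position* is $x_\beta$ plus the first $d$ coordinates of the total weight. At a node of Player 1, the position has the type of that node. Choosing $(\gamma,o)$ therefore means playing the $\mathbb Z^J$-translate of $\gamma$ whose source is the position, and requesting an outcome. Player 2 grants the request or picks another outcome. The clock can be raised only after he refuses or after $\beta$ is played.

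Player 1 wins as follows. She fixes a connected recurrent family containing $\beta$. At position $x_\beta$ she plays $\beta$. At any other vertex of the family, she plays and requests the first edge of a shortest path to $x_\beta$. At each node $[x]^+$ she raises the clock to zero and moves on. The position stays in the finite family. The number of consecutive rounds without a visit to a node $[x]^+$ is at most the number of vertices of the family, so the clock is bounded too.

She therefore has a strategy that keeps all totals within $L:=(40M^2)^{2(d+3)^3}$. Let $\mathcal F$ be the set of translates played in the plays consistent with this strategy. Player 2 can choose any outcome, so each vertex of $\mathcal F$ is the position after some consistent history. Hence $\mathcal F$ is finite and has diameter at most $2L$.

Continue any consistent history with Player 2 granting every request. Player 1 cannot loop forever at a node $[x]^+$. If she never played $\beta$, she would eventually visit no such node, and the clock would tend to $-\infty$. So $\mathcal F$ is nonempty, and every vertex of $\mathcal F$ has a path in $\mathcal F$ to the source of a translate of $\beta$ that belongs to $\mathcal F$.

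Take a strongly connected component of the graph of $\mathcal F$ that no edge leaves. The members of $\mathcal F$ with source in this component form a recurrent family, which contains $\beta+z$ for some $z\in\mathbb Z^J$. Translating it by $-z$ proves the lemma. $\square$

*Proof of Lemma 4.* We use three facts about an ideal $I$ of a polynomial ring over $\mathbb Q$ in $k$ variables. Suppose that $I$ is generated by homogeneous differences of monomials, of degree at most $\delta$.

(a) For monomials $u,u'$, we have $u-u'\in I$ iff $u$ can be rewritten into $u'$ by repeatedly replacing, as a factor, one monomial of a generator by the other [16].

(b) For any monomial order, the reduced Gröbner basis of $I$ consists of homogeneous differences of monomials, since Buchberger's algorithm preserves this form.

(c) The elements of this basis have degree at most $2(\delta^2/2+\delta)^{2^{k-1}}$, by Dubé's theorem [21].

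Take variables $X_1,\dots,X_d$, variables $\bar X_j$ for $j\in J$, and one more variable $Y$. The *value* of a monomial is the vector in $S_J$ whose $j$th entry is the exponent of $X_j$, minus that of $\bar X_j$ if $j\in J$. For $x\in S_J$, let $u_x$ be the monomial of least degree with value $x$.

Let $I$ be generated by the polynomials $X_j\bar X_j-Y^2$ for $j\in J$, and by the homogenizations with $Y$ of the differences $u_a-u_{a'}$ for $(a,a')\in\mathcal P$. Then $k\le2d+1$, and we may take $\delta=dA$. The bound in (c) is at most $\Gamma:=2(dA)^{2^{2d+1}}$.

Each rewriting preserves the degree, and either preserves the value or changes it by a step. Conversely, a chain from $x$ to $x'$ gives a rewriting of $u_x$ into $u_{x'}$ with $Y$ set to $1$. Pad all its monomials with powers of $Y$ to a common degree. This gives $u_xY^e-u_{x'}Y^{e'}\in I$ for some $e,e'$.

Order monomials first by their total degree in the variables $X_j$ with $j\notin J$, which is the height of their value. Break ties lexicographically. This is a monomial order. The monomials $u_xY^e$ and $u_{x'}Y^{e'}$ reduce to the same normal form modulo the reduced Gröbner basis, and no reduction increases the height.

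Each reduction replaces a monomial $gu$ by $gu'$, where $u-u'$ is in the basis. By (a) and (c), $u$ can be rewritten into $u'$ through monomials of degree at most $\Gamma$. Multiplying by $g$ and taking values gives a chain whose height exceeds that of $gu$ by at most $\Gamma$. Concatenating these chains, from $x$ to the value of the normal form and then back to $x'$, proves the lemma. $\square$
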